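# Calibrated C-NORTA: Exact Marginals for Bivariate NORTA Vectors on Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a NORTA (NORmal-To-Anything) vector on a feasible region changes its marginal distributions. We show that in two dimensions this change can be undone exactly. Let the region be convex, and let two target marginals, discrete or continuous, satisfy the Hall–Strassen feasibility inequalities with uniform slack. Then, for every base correlation in $(-1,1)$, exactly one pair of input marginals that are absolutely continuous with respect to the targets gives the conditioned vector the target marginals. A quantile iteration converges to this pair, and the calibrated vector is generated from two uniforms without rejection. This extends matrix scaling and the product-limit inversion for truncated data from independence to the Gaussian copula.

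We also find limits to such calibration. For continuous marginals and a nonredundant half-plane constraint, the attainable correlations stop strictly short of the largest feasible one. In three dimensions, even the marginals can be unattainable. A sequential variant has exact marginals in any dimension when the constraints are pairwise, convex, have slack, and form a forest.

*Key words:* simulation; random variable generation; multivariate distribution; Gaussian copula; dependent truncation

## 1. Introduction and Motivation

A simulation input model often has to meet three requirements at once: given marginal distributions, a given correlation, and hard constraints on which values may occur together. Without the third requirement, the standard tool is NORTA (Cario and Nelson 1997), which transforms a normal vector coordinate by coordinate. NORTA reproduces the marginals for every base correlation. In two dimensions, the base correlation can also be tuned to reach any correlation strictly between the feasible extremes.

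Ghosh and Pasupathy (2012) posed the problem with all three requirements. They proposed C-NORTA, an exact sampler for a bivariate NORTA vector conditioned on the feasible region. There, and in related work such as Nagaraj et al. (2016) and Botev (2017), the marginals and correlations describe the vector *before* conditioning. That convention suits rare-event simulation. It does not suit a modeler whose data already obey the constraint. For example, two independent unit exponentials conditioned on $X_1+X_2\ge1$ have mean $5/4$ and a density that is flat on $[0,1]$. We ask which inputs, if any, make the *delivered* vector meet the specification.

The same inverse problem arises with truncated data in astronomy and survival analysis, where a pair is recorded only if it falls in a known region. Under independence it is classical. For finite tables it is the matrix scaling problem (Sinkhorn 1967, Csiszár 1975). For one order constraint it is solved by the product-limit formula (Lynden-Bell 1971, Woodroofe 1985), and Efron and Petrosian (1999) treat two-sided truncation.

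Less is known under dependence. Lakhal Chaieb et al. (2006) obtain explicit formulas for Archimedean copulas under one-sided truncation, but the Gaussian copula with nonzero correlation is not Archimedean. Emura and Wang (2012) and Moreira et al. (2021) give likelihood-based procedures for more general copulas. Zheng and Klein (1995) prove identifiability in the different setting of censoring. To our knowledge, existence and uniqueness of the inputs had not been established for the Gaussian copula, even with one linear constraint.

Under independence, changing an input marginal only reweights one coordinate. Under a Gaussian copula it also changes the interaction between the coordinates, so the usual convex formulation of matrix scaling does not apply. We instead write the problem as a fixed-point equation for quantile functions. The resulting map preserves order and behaves simply under translation. This pairing of properties is a familiar source of comparison arguments (Crandall and Tartar 1980), and Acciaio et al. (2023) use it for a different calibration problem in finance.

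### 1.1. Notation

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The vector $\mathbf Z=(Z_1,Z_2)$ is normal with standard marginals and correlation $\rho\in(-1,1)$, and $\sigma=\sqrt{1-\rho^2}$. A distribution and its distribution function share a symbol, and $G^{-1}(u)=\inf\{x:G(x)\ge u\}$. Lebesgue measure is $|\cdot|$. The variables $V,W$ are independent and uniform on $(0,1)$.

A *scale* is an increasing homeomorphism $T:(0,1)\to\mathbb R$. Every nondecreasing function denoted by $T$ is extended by $T(0)=-\infty$ and $T(1)=\infty$.

### 1.2. Problem Statement and Preliminaries

Fix a Borel region $\mathcal F\subset\mathbb R^2$ and target marginals $G_1,G_2$. The NORTA vector with inputs $F_1,F_2$ is $X_i=F_i^{-1}(\Phi(Z_i))$. We call $(F_1,F_2)$ a *calibration* if $F_i\ll G_i$ for $i=1,2$, the probability $p=\Pr\{\mathbf X\in\mathcal F\}$ is positive, and
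$$\Pr\{X_i\le x\mid \mathbf X\in\mathcal F\}=G_i(x),\qquad x\in\mathbb R,\ i=1,2.$$
The condition $F_i\ll G_i$ excludes input mass on values that are always rejected. The same definition applies in higher dimensions.

**Assumption 1.** Every horizontal and every vertical section of $\mathcal F$ is an interval, possibly empty.

This covers all convex sets, and hence all systems of linear constraints.

**Assumption 2.** There is $\delta\in(0,1)$ such that
$$G_1(B_1)+G_2(B_2)\le1-\delta$$
whenever $G_1(B_1)>0$, $G_2(B_2)>0$, and $(B_1\times B_2)\cap\mathcal F$ is $(G_1\otimes G_2)$-null.

With $\delta=0$, these inequalities are necessary for a calibration. They are the analogue of the feasibility criterion of Strassen (1965). The next result shows how much is lost by requiring $\delta>0$.

**Proposition 1.**

(i) *If each $G_i$ has a compact interval as its support, and some coupling of $G_1,G_2$ has support in the interior of $\mathcal F$, then Assumption 2 holds.*

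(ii) *Let $\mathcal F=\{x_1+x_2\ge v\}$, and let each support be an interval that is bounded below. Put $v^*=\inf_u\{G_1^{-1}(u)+G_2^{-1}(1-u)\}$. Assumption 2 holds if $v<v^*$, and no coupling lives on $\mathcal F$ if $v>v^*$.*

(iii) *If the supports are finite and the bipartite graph of feasible pairs is connected, then Assumption 2 is necessary for a calibration.*

(iv) *If $G_1=G_2=\Phi$ and $\mathcal F=\{x_1+x_2\ge-1\}$, then no calibration exists for any $\rho>0$, although the coupling $X_2=-X_1$ is feasible.*

*Proof.* (i) Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhood of the coupling's support lies in the interior of $\mathcal F$. Let $K_i$ be the support of $G_i$ restricted to $B_i$. Then $K_1\times K_2$ misses that interior. The $\varepsilon$-neighborhood $K_1^\varepsilon$ therefore satisfies $G_1(K_1^\varepsilon)+G_2(K_2)\le1$. In particular, $K_1^\varepsilon$ does not cover the support of $G_1$. So $K_1^\varepsilon\setminus K_1$ contains an open subinterval of that support of length $\varepsilon$, and the masses of such intervals are bounded below.

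(ii) The quantile functions extend continuously to maps from $[0,1]$ into $(-\infty,\infty]$. For $B_1,B_2$ as in Assumption 2, the numbers $u_i=G_i(B_i)$ satisfy $G_1^{-1}(u_1)+G_2^{-1}(u_2)\le v$. If $v<v^*$, this inequality defines a compact set that misses $\{u_1+u_2\ge1\}$. If $v>v^*$, it holds strictly at some point with $u_1+u_2>1$. Every coupling then gives positive mass to an infeasible quadrant.

(iii) A calibrated vector gives positive mass to every feasible pair. If $B_1\times B_2$ has no feasible pair, then $1-G_1(B_1)-G_2(B_2)$ is the mass of $B_1^c\times B_2^c$. That set contains a feasible pair by connectedness.

(iv) Write $\{X_1>0\}=\{Z_1>a\}$ and $\{X_2>x\}=\{Z_2>b\}$, and let $x\to\infty$. Eventually,
$$p\bar\Phi(x)\ge\Pr\{Z_1>a,Z_2>b\}\ge\bar\Phi(b)/2,$$
so $b\ge x/2$. Feasibility also gives
$$p\bar\Phi(x+1)\le\Pr\{Z_1\le a,Z_2>b\}\le\bar\Phi(b)\,\Phi\big((a-\rho b)/\sigma\big).$$
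Hence $\bar\Phi(x+1)/\bar\Phi(x)\le e^{-cx^2}$ for some $c>0$ and all large $x$. This is false, since the ratio is of order $e^{-x}$. ∎

For the unit exponentials in the example of Ghosh and Pasupathy (2012), $v^*=2\ln2$. Assumption 2 thus covers every feasible threshold except that single value.

### 1.3. Contributions

1. Under Assumptions 1 and 2, a calibration exists and is unique for every $\rho\in(-1,1)$. No smoothness or moment condition is placed on the targets. We give a convergent calibration algorithm and a rejection-free generator (Theorem 1).
2. On a half-plane, under Assumption 2, the attainable correlations form an interval that reaches down to the smallest feasible correlation. For continuous targets and a nonredundant constraint, it stops short of the largest one (Theorem 2).
3. Marginal calibration can fail in three dimensions with two linear constraints, and in four dimensions with one (Theorem 3).
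4. A sequential variant has exact marginals in any dimension, for any positive definite base correlation matrix, when the constraints are pairwise, satisfy the two assumptions, and form a forest (Theorem 4).

## 2. An Overview of the Calibration Procedure

Assumptions 1 and 2 are in force from here through §5. We first move the problem to the unit square. Let
$$D=\{(u_1,u_2)\in(0,1)^2:(G_1^{-1}(u_1),G_2^{-1}(u_2))\in\mathcal F\}.$$
For a pair of scales $T=(T_1,T_2)$, put $U_i=T_i^{-1}(Z_i)$. Call $T$ *balanced* if the law of each $U_i$ is equivalent to Lebesgue measure and becomes uniform after conditioning on $\mathbf U\in D$.

**Proposition 2.** *The calibrations are exactly the pairs $F_i=\Phi\circ T_i\circ G_i$ with $T$ balanced.*

*Proof.* If $T$ is balanced, then $X_i=G_i^{-1}(U_i)$ is the NORTA vector with these inputs, and it has the required properties.

Conversely, take a calibration and put $\Psi_i=F_i^{-1}\circ\Phi$. The set of $x_1$ whose section of $\mathcal F$ is $F_2$-null has $G_1$-measure zero, and hence $F_1$-measure zero. So the density of $Z_1$ given $\mathbf X\in\mathcal F$ is positive almost everywhere, and likewise for $Z_2$. Let $T_i$ be the corresponding conditional quantile function, which is a scale. The nondecreasing, left-continuous function $\Psi_i\circ T_i$ maps the uniform law to $G_i$, so it equals $G_i^{-1}$. Thus $\{\mathbf X\in\mathcal F\}=\{\mathbf U\in D\}$, the pair $T$ is balanced, and $F_i=\Phi\circ T_i\circ G_i$. ∎

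The set $D$ inherits both assumptions. Its sections are intervals, and
$$|E_1|,|E_2|>0\ \text{ and }\ |(E_1\times E_2)\cap D|=0\quad\Longrightarrow\quad|E_1|+|E_2|\le1-\delta.\tag{1}$$
To see (1), let $\nu_i\le G_i$ be the image under $G_i^{-1}$ of Lebesgue measure on $E_i$, and apply Assumption 2 to $B_i=\{d\nu_i/dG_i>0\}$.

Let $L_i(t)$ and $R_i(t)$ be the endpoints of the interval of feasible $u_i$ when the other coordinate equals $t$. By (1), almost every such interval has positive length. Applying (1) to the complement of $[a,b]$ shows that $(L,R)=(L_i(V),R_i(V))$ satisfies
$$\Pr\{a\le L,\ R\le b\}\le(b-a-\delta)_+\qquad\text{for every }[a,b]\subsetneq[0,1].\tag{2}$$
Three consequences of (2) will be used often:
$$\Pr\{L=0\}\ge\delta,\qquad\Pr\{R=1\}\ge\delta,\qquad\Pr\{L<u<R\}>0\quad(0<u<1).\tag{3}$$

The $w$-quantile of the normal law with mean $m$ and variance $\sigma^2$, truncated to $[a,b]$, is
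$$\tau(a,b,m;w)=m+\sigma\Phi^{-1}\!\left((1-w)\Phi\Big(\frac{a-m}{\sigma}\Big)+w\,\Phi\Big(\frac{b-m}{\sigma}\Big)\right).$$
We allow $a=b$, $a=-\infty$, and $b=\infty$. The function $\tau$ is continuous and nondecreasing in $a$, $b$, and $m$. Monotonicity in $m$ follows from the monotone likelihood ratio, and it is strict when $a<b$. Also,
$$\tau(a+c,b+c,m+c;w)=\tau(a,b,m;w)+c.\tag{4}$$

For nondecreasing $T_1,T_2:(0,1)\to\mathbb R$ and $\{i,j\}=\{1,2\}$, define
$$Y_i=\tau\big(T_i(L_i(V)),\ T_i(R_i(V)),\ \rho T_j(V);\ W\big).\tag{5}$$
This is one Gibbs update of coordinate $i$, started from the target law of coordinate $j$. We call $T$ a *fixed point* if $Y_i$ has the law of $T_i(V)$ for $i=1,2$.

**Algorithm 1 (Calibration)**

*Inputs:* targets $G_1,G_2$; region $\mathcal F$; base correlation $\rho$.
*Outputs:* a sequence of pairs of scales $T^n$.

1. Set $T_1^0=T_2^0=\Phi^{-1}$.
2. Given $T^n$, compute the distribution functions of $Y_1,Y_2$ in (5). Each is a one-dimensional integral over $V$.
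3. Let $T_i^{n+1}$ be the quantile function of $Y_i$, and return to Step 2.

By (3), each $Y_i$ in Step 2 has a positive density, so the iterates are indeed scales.

**Algorithm 2 (Generation)**

*Inputs:* as above, together with scales $T_1,T_2$.
*Outputs:* a random variate $(X_1,X_2)\in\mathcal F$.

1. Generate $V,W$ and compute $Y_1$ from (5).
2. Return $X_1=G_1^{-1}(T_1^{-1}(Y_1))$ and $X_2=G_2^{-1}(V)$.

## 3. Calibrating One Coordinate

In this section, $(L,R,M)$ is any random triple, independent of $W$, such that $0\le L<R\le1$ and (2) holds. For nondecreasing $T:(0,1)\to\mathbb R$ and $0<\sigma\le1$, put
$$Y=\tau(T(L),T(R),M;W).$$
We first construct two barriers that the update cannot cross.

**Proposition 3.** *Fix $\rho_0\in(0,1)$. There are $B,\kappa_0\ge1$, depending only on $\delta$ and $\rho_0$, with the following property. For $\kappa\ge\kappa_0$, put*
$$T^+(u)=\kappa\Big(B+\frac1{1-u}\Big),\qquad T^-(u)=-T^+(1-u).$$
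*Suppose $T^-\le T\le T^+$, and both $M$ and $-M$ are stochastically dominated by $\rho_0T^+(V)$. Then the quantile function of $Y$ lies between $T^-$ and $T^+$.*

*Proof.* Set
$$\theta=\frac{1+\rho_0}{2},\quad\lambda=\frac{\rho_0}{\theta},\quad B=\frac4{\delta(1-\lambda)},\quad c=\min\{1-\theta,\,1-\lambda,\,\delta/4\},\quad\kappa_0=c^{-2}.$$
Monotonicity of $\tau$ gives
$$Y\le\max\{T(L),M\}+N,\qquad N=\Phi^{-1}\big((1+W)/2\big),\qquad EN<1.$$
Fix $u\in(0,1)$, and write $w=1-u$ and $y=T^+(u)$. By (2) and (3), the event $E_1=\{L>(u-\delta/2)_+\}$ has probability at most $(w-\delta/2)_+$. The event $E_2=\{M>\theta y\}$ has probability at most
$$\Pr\{\lambda T^+(V)>y\}\le\frac{\lambda}{(1-\lambda)B+1/w}\le\min\{\lambda w,\delta/4\}.$$
Treating $w\le\delta/2$ and $w>\delta/2$ separately gives $\Pr(E_1\cup E_2)\le(1-c)w$.

Outside $E_2$, we have $y-M\ge(1-\theta)y\ge c\kappa/w$. Outside $E_1$, either $T(L)=-\infty$, or $u>\delta/2$ and
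$$y-T(L)\ge\kappa\Big(\frac1w-\frac1{w+\delta/2}\Big)\ge\frac{c\kappa}{w}.$$
Markov's inequality now yields
$$\Pr\{Y>y\}\le(1-c)w+\frac{w}{c\kappa}\le w.$$
This is the upper bound. The lower bound follows by reflection, because (2) is unchanged when $(L,R)$ is replaced by $(1-R,1-L)$. ∎

A limit of scales could have flat parts or jumps. The slack in (2) rules out both at a fixed point.

**Proposition 4.** *If $Y$ has the law of $T(V)$, then $T$ is a scale and $Y$ has an everywhere positive density.*

*Proof.* Suppose $Y$ has an atom at $y$. The set $\{T=y\}$ is then an interval with endpoints $a<b$. A nondegenerate truncated normal law has no atoms, so
$$b-a=\Pr\{T(L)=T(R)=y\}\le\Pr\{a\le L,\ R\le b,\ L>0\}.$$
This contradicts (2) if $[a,b]\ne[0,1]$, and it contradicts (3) otherwise. Thus $T$ is strictly increasing and $Y$ has a density.

That density is positive at $y$ whenever $\Pr\{T(L)<y<T(R)\}>0$. Suppose this probability is zero, and let $u=\Pr\{Y\le y\}$. Then $u=\Pr\{T(R)\le y\}$, and (3) gives $\delta\le u\le1-\delta$. Since $|\{T\le y\}|=u$, the event $T(R)\le y$ implies $R\le u$. So (2) gives $u\le(u-\delta)_+$, a contradiction.

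The quantile function of $Y$ is therefore a scale. The monotone function $T$ agrees with it almost everywhere, and hence everywhere. ∎

## 4. Calibrating the Bivariate Vector

The substitutions $u_1\mapsto1-u_1$ and $Z_1\mapsto-Z_1$ reverse the sign of $\rho$. They preserve interval sections and (1), and they commute with Algorithm 1. We therefore take $\rho\ge0$ in the proofs of this section.

### 4.1. Fixed Points Are Balanced

**Proposition 5.** *A pair $T$ is a fixed point if and only if it is balanced. In that case, Algorithm 2 samples the conditioned NORTA vector exactly.*

*Proof.* Given $U_j=t$ and $\mathbf U\in D$, the variable $Z_i$ has the law of $Y_i$ given $V=t$. If $T$ is balanced, then $U_j$ is conditionally uniform. This proves that $T$ is a fixed point and that Algorithm 2 is exact.

Conversely, let $T$ be a fixed point. By Proposition 4, each $T_i$ is a scale and the law of $Y_i$ is equivalent to that of $Z_i$. The law of $\mathbf U$ is therefore equivalent to Lebesgue measure on the square. Let $\pi$ be its density given $\mathbf U\in D$, with marginal densities $g_1,g_2>0$. The fixed-point equations say that
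$$\int\frac{\pi(u_1,u_2)}{g_2(u_2)}\,du_2=1,\qquad\int\frac{\pi(u_1,u_2)}{g_1(u_1)}\,du_1=1$$
almost everywhere. Under $\pi$, the integrable variables $\xi_i=1/g_i(U_i)$ thus satisfy
$$E[\xi_2\mid U_1]=\xi_1,\qquad E[\xi_1\mid U_2]=\xi_2.$$
Conditional Jensen's inequality gives $E\sqrt{\xi_2}\le E\sqrt{\xi_1}\le E\sqrt{\xi_2}$. Equality forces $\xi_1=\xi_2$ almost surely, so $g_1(u_1)=g_2(u_2)$ almost everywhere on $D$.

Suppose $g_1$ is not constant. For some $c$, both sets $E_i=\{g_i>c\}$ then have measure strictly between zero and one. Each of $E_1\times E_2^c$ and $E_1^c\times E_2$ meets $D$ in a null set. Adding the two instances of (1) gives $2\le2-2\delta$. Hence $g_1=g_2=1$. ∎

### 4.2. Uniqueness

We will compare two balanced pairs at a point where their difference is largest. Scales are unbounded, so we must first control the endpoints.

**Proposition 6.** *Let $T$ and $\tilde T$ be balanced for the same $\rho$, and put $\Delta_i=T_i-\tilde T_i$. Each $\Delta_i$ extends continuously to $[0,1]$. Each of its endpoint values is either $0$ or $\rho\Delta_j(r)$ for some $r\in(0,1)$, where $j\ne i$.*

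*Proof.* By symmetry it suffices to treat $\Delta_1(u)$ as $u\uparrow1$. By (2), $L_1(V)\le1-\delta$ almost surely. For $u>1-\delta$, the vertical section of $D$ at $u$ therefore lies between $\{R_1>u\}$ and $\{R_1\ge u\}$, up to null sets. These intervals decrease with $u$, and by (3) they have length at least $\delta$. Hence
$$L_2(u)\uparrow l,\qquad R_2(u)\downarrow r,\qquad l<r,$$
where $l$ and $r$ depend only on $D$.

Given $\mathbf U\in D$, the variable $Z_1$ has quantile function $T_1$. Its density at $z=T_1(u)$ is
$$f(z)=\frac1{p\sigma}\int_{T_2(L_2(u))}^{T_2(R_2(u))}\phi(t)\,\phi\Big(\frac{z-\rho t}{\sigma}\Big)\,dt.$$
Write $\ell(u)=\sqrt{-2\ln(1-u)}$.

Suppose first that $\rho=0$ or $r=1$. In the latter case $R_2(u)=1$ for all $u>1-\delta$. Either way, $f(z)/\phi(z)$ stays between two positive constants for large $z$. Since $-\ln\bar\Phi(z)=z^2/2+O(\ln z)$, we get $T_1(u)=\ell(u)+o(1)$.

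Now suppose that $\rho>0$ and $r<1$, and put $b=T_2(r)$. For small $\varepsilon>0$ and large $z$, the interval of integration contains $(b-\varepsilon,b)$ and lies in $(-\infty,b+\varepsilon)$. So there are positive constants $c_\varepsilon,C$ with
$$c_\varepsilon\,\phi\Big(\frac{z-\rho(b-\varepsilon)}\sigma\Big)\le f(z)\le C\,\phi\Big(\frac{z-\rho(b+\varepsilon)}\sigma\Big).$$
Integrating, inverting, and letting $\varepsilon\downarrow0$ gives
$$T_1(u)=\sigma\ell(u)+\rho T_2(r)+o(1).$$
In both cases, subtracting the same expansion for $\tilde T_1$ proves the claim. ∎

**Proposition 7.** *For each $\rho$, there is at most one balanced pair.*

*Proof.* In the notation above, suppose $m=\max_i\max_{[0,1]}\Delta_i>0$. The endpoint values are at most $\rho m<m$. We may therefore assume that $\Delta_1(u^*)=m$ for some $u^*\in(0,1)$.

Define $Y_1$ and $\tilde Y_1$ by (5), and put
$$Y'=\tau\big(\tilde T_1(L_1(V)),\ \tilde T_1(R_1(V)),\ \rho\tilde T_2(V)-(1-\rho)m;\ W\big).$$
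Monotonicity and (4) give $Y_1-m\le Y'\le\tilde Y_1$. Let $y=\tilde T_1(u^*)=T_1(u^*)-m$.

By (3), the event $L_1(V)<u^*<R_1(V)$ has positive probability. On it, $y$ is interior to the truncation interval shared by $Y'$ and $\tilde Y_1$. Lowering the normal mean then strictly increases the conditional probability of falling below $y$. Consequently,
$$u^*=\Pr\{Y_1-m\le y\}\ge\Pr\{Y'\le y\}>\Pr\{\tilde Y_1\le y\}=u^*,$$
a contradiction. Thus $T\le\tilde T$, and the reverse inequality follows by symmetry. ∎

### 4.3. The Calibration Theorem

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho\in(-1,1)$.*

(i) *There is exactly one calibration. It is $F_i=\Phi\circ T_i\circ G_i$, where $T$ is the unique fixed point of (5).*

(ii) *The iterates of Algorithm 1 converge to $T$ locally uniformly, and $\Phi\circ T_i^n\circ G_i\to F_i$ uniformly.*

(iii) *With the scales $T$, Algorithm 2 generates the conditioned NORTA vector exactly. Its output lies in $\mathcal F$ almost surely and has marginals $G_1,G_2$.*

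(iv) *The scales depend continuously on $\rho$. If the targets have finite positive variances, so does the output correlation $r(\rho)$.*

*Proof.* Choose $\rho_0\in(\rho,1)$ and take the barriers of Proposition 3. The update in Algorithm 1 preserves the pointwise order of pairs, because $\rho\ge0$ and $\tau$ is monotone. By Proposition 3, it also preserves the property that both components lie between $T^-$ and $T^+$.

The iterates started from $(T^+,T^+)$ therefore decrease pointwise to a finite nondecreasing pair. By continuity of $\tau$, the variables in (5) converge almost surely, so the limit is a fixed point. Likewise, the iterates started from $(T^-,T^-)$ increase to a fixed point. By Propositions 5 and 7, the two limits coincide and form the unique balanced pair. Propositions 2 and 5 now give (i) and (iii).

Since $T^-\le\Phi^{-1}\le T^+$, the iterates of Algorithm 1 are squeezed between these two sequences. Pointwise convergence of monotone functions to a scale is locally uniform, and it becomes uniform after composition with $\Phi$. This proves (ii).

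For (iv), let $\rho_n\to\rho$ in $[0,\rho_0]$. The corresponding scales lie between the same barriers. By Helly's theorem, every subsequence has a further subsequence that converges at every point. Its limit is a fixed point for $\rho$, so it equals $T$. With common $V,W$, the outputs of Algorithm 2 thus converge almost surely. Their marginals are fixed, so they converge in $L^2$ when the variances are finite. ∎

Two consequences deserve mention. First, Theorem 1 and Proposition 1(iii) settle the connected finite case under Assumption 1: the attainable marginals are the same for every $\rho$ as for $\rho=0$. Second, under the two assumptions, the marginals of truncated data identify the population marginals and the truncation probability for each given Gaussian copula, provided $F_i\ll G_i$.

## 5. Correlation Matching on Half-Planes

By Theorem 1(iv), the attainable correlations form an interval, and any value bracketed by two trial values of $\rho$ can be matched by bisection. We now compare that interval with the feasible one for $\mathcal F=\{x_1+x_2\ge v\}$. Other half-planes with two nonzero coefficients reduce to this case by scaling and reflection.

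Let $r_{\min}$ and $r_{\max}$ be the extreme correlations among all couplings of $G_1,G_2$ on $\mathcal F$. We use one known fact: among these couplings, there is one whose joint distribution function is pointwise largest. This is the result of Arnold et al. (2020) and Nutz and Wang (2022), applied to the ordered pair $v-X_1\le X_2$.

**Theorem 2.** *Let $\mathcal F=\{x_1+x_2\ge v\}$, let Assumption 2 hold, and let the targets have finite positive variances.*

(i) *As $\rho\downarrow-1$, $r(\rho)\to r_{\min}$.*

(ii) *If the targets are continuous and $(G_1\otimes G_2)(\mathcal F)<1$, then $\sup_\rho r(\rho)<r_{\max}$.*

(iii) *For every $\gamma>0$, there is such a problem with bounded continuous targets for which $\sup_\rho r(\rho)<\gamma$ and $r_{\max}>1-\gamma$.*

*Proof.* Write $S_i=T_i^{-1}$, $A=\{z:(S_1(z_1),S_2(z_2))\in D\}$, and $H(a,b)=\Pr\{Z_1>a,Z_2>b\}$. Both $A$ and $D$ are closed under increasing a coordinate. By (1),
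$$u\notin D\ \Longrightarrow\ u_1+u_2\le1-\delta.\tag{6}$$
Since the conditional marginals of $\mathbf U$ are uniform, it follows that
$$z\notin A\ \Longrightarrow\ H(z)\ge p\big(1-S_1(z_1)-S_2(z_2)\big)\ge p\delta.\tag{7}$$

(i) Let $\rho\le0$ and $t=T_1(1-\delta)$. For $a\le t$, let $b(a)\ge-\infty$ be the lower endpoint of the vertical section of $A$. Then $H(a,b(a))\ge p\delta$. This follows from (7) if $b(a)$ is finite, and from $\bar\Phi(a)\ge p(1-S_1(a))$ otherwise. Because $\Pr\{Z_2>b\mid Z_1=a\}$ is nonincreasing in $a$,
$$S_1'(a)=\frac{\phi(a)}p\Pr\{Z_2>b(a)\mid Z_1=a\}\ge\frac{\phi(a)H(a,b(a))}{p\,\bar\Phi(a)}\ge\delta\,\frac{\phi(a)}{\bar\Phi(a)}.$$
Integrating up to $t$ gives $\bar\Phi(t)\ge e^{-1/\delta}$. By (6), $\{z_1>t\}\subset A$, so $p\ge e^{-1/\delta}$. Markov's inequality and (7) now give
$$1-p\le\frac{E\,H(\mathbf Z)}{p\delta}\le\frac{e^{1/\delta}}{\delta}\cdot\frac{\arccos(-\rho)}{2\pi}\longrightarrow0\qquad(\rho\downarrow-1).$$
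Thus $S_i\to\Phi$ uniformly, and the output converges to the countermonotone coupling. That coupling is feasible by (6), and it minimizes correlation among all couplings.

(ii) Choose $\eta>0$ with $(\eta,\eta)\notin D$. The function
$$\chi(s)=\frac{H(s,s)}{\bar\Phi(s)}=E\left[2\bar\Phi\Big(Z_1\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)\,\Big|\,Z_1>s\right]$$
is decreasing. Let $s=\inf\{z:(z,z)\in A\}$, which is finite. Then $\max_iS_i(s)\ge\eta$, and we may assume $S_1(s)\ge\eta$. The set $A$ contains the open upper quadrant at $(s,s)$ and misses the open lower one. Hence
$$pS_1(s)\le(1-\chi(s))\bar\Phi(s),\qquad p(1-S_1(s))\ge\chi(s)\bar\Phi(s),$$
and so $\chi(s)\le1-\eta$.

Put $x=1-\delta/2$. By (6), $\bar\Phi(T_i(x))=p(1-x)$ for both $i$. Therefore $T_1(x)=T_2(x)\ge s$, and the output copula $C_\rho$ satisfies
$$C_\rho(x,x)=x-(1-x)\big(1-\chi(T_1(x))\big)\le x-\eta\delta/2.$$

On the other hand, (6) shows that the coupling with $U_2=x-U_1$ for $U_1<x$, and $U_2=U_1$ otherwise, is feasible. The largest feasible copula $C^*$ thus has $C^*(x,x)=x$. The difference $C^*-C_\rho$ is nonnegative and 1-Lipschitz in each variable, so it is at least $\eta\delta/4$ on a square that does not depend on $\rho$. By Hoeffding's identity (Lehmann 1966), the two covariances differ by
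$$\iint(C^*-C_\rho)\big(G_1(x_1),G_2(x_2)\big)\,dx_1\,dx_2.$$
Continuity of the targets makes this integral bounded below by a positive constant independent of $\rho$.

(iii) Take $v=0$. Let both targets be the mixture of the uniform laws on $(-2,-1)$, $(0,1)$, and $(2,3)$, with weights $\varepsilon$, $1-3\varepsilon$, and $2\varepsilon$. Assumption 2 holds with $\delta=\varepsilon$. Pairing low values with high ones, and setting $X_1=X_2$ on the middle interval, shows that $r_{\max}\to1$ as $\varepsilon\downarrow0$.

By uniqueness, $T_1=T_2$. Put $s=T_1(\varepsilon)$ and $t=T_1(1-2\varepsilon)$. Up to a null set,
$$A=\{z_1>s,z_2>s\}\cup\{z_1>t\}\cup\{z_2>t\},$$
and the target marginals force
$$\Pr\{Z_2\le s\mid Z_1>t\}=\frac12,\qquad\frac{\bar\Phi(t)}{H(s,s)}=\frac{2\varepsilon}{1-2\varepsilon}.\tag{8}$$
The quadrant $Q=\{z_1>s,z_2>s\}$ has conditional mass $1-2\varepsilon$. So $r(\rho)$ differs from the rank correlation of $\mathbf Z\mid Q$ by $O(\varepsilon)$, uniformly in $\rho$. For $\rho\le0$ that rank correlation is nonpositive, because the density on $Q$ has negative likelihood ratio dependence (Lehmann 1966).

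It remains to show that it tends to zero along any sequence with $\varepsilon\downarrow0$ and $\rho>0$. By (8), $t\to\infty$ and $s\ge\rho t$. Put $\lambda=s(1-\rho)/\sigma$. Given $Q$, the variables $(1+\lambda)(Z_i-s)/\sigma$ have density proportional to
$$\exp\left\{-\frac{\lambda(w_1+w_2)}{1+\lambda}-\frac{w_1^2-2\rho w_1w_2+w_2^2}{2(1+\lambda)^2}\right\},\qquad w_1,w_2>0.$$
Pass to a subsequence on which $\rho$ and $\lambda$ converge, allowing an infinite limit for $\lambda$. If $\lambda\to\infty$ or $\rho\to0$, dominated convergence gives a product density in the limit, as required.

In the remaining case, both $t/s\le1/\rho$ and
$$t^2-s^2\le\lambda^2(1+\rho)^2/\rho^2$$
stay bounded, while $s\to\infty$. The normal tail asymptotic then keeps $\bar\Phi(t)/\bar\Phi(s)$ bounded away from zero. Since $H(s,s)\le\bar\Phi(s)$, this contradicts (8). ∎

Part (iii) shows that the loss can be severe even for a mild constraint. Every coupling of these targets violates the constraint with probability at most $2\varepsilon$. Yet enforcing it by conditioning, with exact marginals, removes almost all positive correlation.

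## 6. Higher Dimensions

### 6.1. Conditioning Can Fail

Unconstrained NORTA can miss a feasible correlation matrix in three dimensions (Ghosh and Henderson 2002), but it always matches the marginals. Conditioned NORTA can miss the marginals themselves.

We use the following form of matrix scaling (Csiszár 1975). Suppose a law that is positive on every feasible cell of a finite table has given marginals. Then some product law, conditioned on those cells, has the same marginals.

**Theorem 3.** *In each setting below, there are finitely supported targets that have a calibration under independence but none for a certain positive definite base correlation matrix:*

(i) *three dimensions and two linear constraints;*

(ii) *four dimensions and one linear constraint.*

*Proof.* (i) Let each coordinate take values in $\{0,1,2\}$, subject to
$$2x_1+x_2+2x_3\ge2,\qquad2x_1-x_2-4x_3\ge-6.$$
Let $\pi_0$ put masses $1/5,1/5,2/5,1/5$ on the cells
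$$(0,1,1),\quad(0,2,0),\quad(1,0,2),\quad(2,1,2).$$
Mix $\pi_0$ with weight $\varepsilon$ of the uniform law on the feasible cells, and take the marginals of the mixture as targets. They have a calibration under independence.

Let $f,g,h$ take the values $(0,2,3)$, $(1,0,1)$, and $(1,0,3)$ on $(0,1,2)$. The function $f(x_1)+g(x_2)-h(x_3)$ vanishes on the four cells above and lies in $[1,4]$ on all other feasible cells. Its mean is determined by the marginals. Every feasible law with the target marginals therefore puts mass at most $4\varepsilon$ on the other cells. The first and third marginals then show that it is within $O(\varepsilon)$ of $\pi_0$.

Let $Z_3$ be independent of $(Z_1,Z_2)$, and let $\rho\in[1/\sqrt2,1)$. Suppose a calibration exists for small $\varepsilon$, and write
$$\{X_1\ge k\}=\{Z_1>a_k\},\qquad\{X_2\ge k\}=\{Z_2>b_k\},\qquad k=1,2.$$
Within each level of $x_3$, the output masses are proportional to the unconditional probabilities of $(X_1,X_2)$.

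- At $x_3=1$, every pair is feasible and $(0,1)$ has most of the mass. Hence $a_1>0>b_1$.
- At $x_3=0$, the feasible set is $\{x_1\ge1\}\cup\{x_2=2\}$ and $(0,2)$ has most of the mass. Hence $b_2<a_1$.
- At $x_3=2$, the feasible set is $\{(1,0)\}\cup\{x_1=2\}$ and $(1,0)$ has more than half of the mass. Thus $\bar\Phi(a_2)<\Pr\{Z_1>a_1,Z_2<0\}\le\Pr\{Z_1-\rho Z_2>a_1\}=\bar\Phi(a_1/\sigma)$. The same level shows that $\Pr\{Z_2>b_2\mid Z_1>a_2\}<1/2$, so $b_2>\rho a_2$.

Together these give $a_1>b_2>\rho a_2>\rho a_1/\sigma\ge a_1$, a contradiction.

(ii) Take four Bernoulli$(0.51)$ targets and the constraint $4x_1+x_2+3x_3+2x_4\ge5$. The convex hull of the feasible cells contains $[1/2,1]^4$. The target means are interior to it, so a calibration exists under independence.

The excess $4X_1+X_2+3X_3+2X_4-5$ has mean $0.1$ and vanishes only at $(1,1,0,0)$ and $(0,0,1,1)$. So these cells each have mass at least $0.41$, and the others have total mass at most $0.1$.

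Let $Z_1,Z_3,Z_4,N$ be independent standard normals, and put $Z_2=(Z_3+Z_4)/2+N/\sqrt2$. Suppose a calibration exists, with $\{X_i=1\}=\{Z_i>t_i\}$. For $j=2,3,4$, the event $\{X_1=X_j=1\}$ is feasible and has output mass proportional to $\bar\Phi(t_j)$. Hence $t_2<\min\{t_3,t_4\}$. It follows that $\Pr\{X_2=1\mid X_3=X_4=1\}\ge1/2$. The event $\{X_2=X_3=X_4=1\}$ then has output mass at least $0.205$, a contradiction. ∎

### 6.2. A Sequential Variant

Exact marginals can still be obtained for a useful class of constraints by truncating one coordinate at a time. Let $\Sigma$ be a positive definite $q\times q$ correlation matrix. Under $\Sigma$, the law of $Z_i$ given its predecessors is normal with mean $\sum_{j<i}\beta_{ij}Z_j$ and variance $\sigma_i^2$.

Suppose each coordinate $i$ carries at most one constraint of the form $(X_i,X_{k(i)})\in\mathcal F_i$, with $k(i)<i$. Orderings and ramp limits $|X_i-X_{i-1}|\le c$ have this form. Given scales $T_i$ and independent uniforms $W_i$, generate
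$$Y_i=\tau\Big(T_i(L),T_i(R),\sum_{j<i}\beta_{ij}Y_j;\ W_i\Big),\qquad U_i=T_i^{-1}(Y_i),\qquad X_i=G_i^{-1}(U_i).\tag{9}$$
Here $\tau$ uses $\sigma_i$, and $(L,R)$ is the interval of feasible $u_i$ given $U_{k(i)}$. It is $(0,1)$ if coordinate $i$ carries no constraint. With no constraints and $T_i=\Phi^{-1}$, (9) is ordinary NORTA. In general it is not the conditioned NORTA law.

**Theorem 4.** *If every triple $(\mathcal F_i,G_i,G_{k(i)})$ satisfies Assumptions 1 and 2, there are scales for which (9) meets all constraints almost surely and has marginals $G_1,\dots,G_q$.*

*Proof.* Suppose inductively that, for each $j<i$, the variable $U_j$ is uniform and $\sup_{y>0}y\Pr\{|Y_j|>y\}<\infty$. Then $(L,R)$ satisfies (2). Also, $M=\sum_{j<i}\beta_{ij}Y_j$ satisfies $\Pr\{|M|>y\}\le K/y$ for some $K$. Proposition 3 therefore applies with $\rho_0=1/2$ and $\kappa\ge\max\{\kappa_0,2K\}$.

Start from $T^+$ and repeatedly replace $T_i$ by the quantile function of $Y_i$. As in the proof of Theorem 1, the iterates decrease to a limit for which $Y_i$ has the law of $T_i(V)$. By Proposition 4 this limit is a scale, so $U_i$ is uniform and lies in $(L,R)$. The barriers give the tail bound needed to continue the induction. ∎

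## 7. Concluding Remarks

In two dimensions, NORTA's guarantee of exact marginals survives conditioning on any convex region for which the targets have uniform slack. The required inputs are unique and are found by a simple iteration. The guarantee of a full correlation range does not survive, and in three dimensions the marginal guarantee fails as well.

Three questions remain open.

(i) We prove that Algorithm 1 converges, but we give no rate and no numerical study. After finitely many iterations, Algorithm 2 satisfies the constraint and the second marginal exactly, and the first marginal only approximately.

(ii) Assumption 2 excludes some feasible problems with unbounded targets. Proposition 1(iv) shows that feasibility alone cannot replace it. We do not know the exact tail condition.

(iii) We do not determine the upper end of the correlation range in closed form, and we do not claim that $r(\rho)$ is monotone. A higher feasible correlation can be reached by mixing with the extremal coupling, at the price of leaving the NORTA family.
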